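# BOUNDING THE NUMBER OF PATH FOLLOWING STEPS BY THE DEPTH OF A CUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a cut is added to a polytope with a known approximate analytic center, and some interior is left, the new center can be reached along the central path of an auxiliary linear program. We ask whether the depth of the cut alone bounds the number of iterations of methods that stay in a fixed Euclidean neighborhood of this path. For the usual depth, measured by the Dikin ellipsoid, the answer is yes up to depth 1 and no beyond it. We then define a depth $h$ through the square roots of the slacks, and give an algorithm that needs $O(1.62^{h^2})$ iterations, whatever the dimension, the number of constraints and the data. The proof reduces the relevant part of the path to linear programs with at most $h^2+3$ inequalities. Conversely, the program with $\lfloor h^2\rfloor-3$ inequalities that is worst for path following can be hidden in a cut of depth at most $h$, so that for large $h$ these methods may need $1.41^{h^2}$ iterations.

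## 1. Introduction

Let
$$\Omega=\{y\in\mathbb R^m\mid A^Ty\le c\},\qquad \tilde\Omega=\{y\in\Omega\mid a^Ty\le K\}$$
be a polytope with $n$ constraints and what remains of it after a cut, with $a\neq0$. We assume throughout that some point satisfies all $n+1$ inequalities strictly. We are given an interior point $y^0$ of $\Omega$, with slack $s^0=c-A^Ty^0$, whose proximity to the analytic center is at most $1/2$ (proximities are defined in Section 2). We want a point whose proximity to the analytic center of $\tilde\Omega$ is at most $\beta$. The number $\beta\in(0,1/2]$ is fixed, and the constants in $O(\cdot)$ depend on nothing else.

The customary *depth* of the cut is
$$\Delta=\frac{a^Ty^0-K}{r},\qquad r=(a^TH^{-1}a)^{1/2},\qquad H=A\,\mathrm{diag}(s^0)^{-2}A^T .$$
Thus $\Delta\le1$ means that the cut spares a point of the closed Dikin ellipsoid at $y^0$.

This recentering problem arises at every iteration of an analytic center cutting plane method [6]. Mokhtarian and Goffin [12] solve it in a bounded number of Newton steps for cuts that go half of the way to the boundary of a primal-dual Dikin ellipsoid. Goffin and Vial [7] admit any depth, and charge the steps to the increase of a potential. Gonzaga and Cardia [8] obtain a bound of the same kind by following the central path of the problem $\min\{a^Ty\mid y\in\Omega\}$. Related estimates for the length of this path are in Nesterov and Nemirovski [13]. The increase of the barrier function, however, is unbounded already on cuts with $\Delta\le1$.

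Gonzaga and Cardia also pose an *inverse problem*: how deep may a cut be, if it must be absorbed in one Newton iteration? Their estimates reach $\Delta=0.52$ in the most favorable case. They note that a fixed number of iterations could be allowed instead, and this version is our starting point.

A second line of work counts the straight pieces of central paths in general. Vavasis and Ye [15] bound their number by $n$ and a condition number of $A$. Allamigeon, Benchimol, Gaubert and Joswig [1] showed that it can be exponential, and Allamigeon, Gaubert and Vandame [3] obtained a lower bound of order $2^{n/2}$. Allamigeon, Dadush, Loho, Natura and Végh [2] introduced the *straight line complexity* of a linear program. They showed that it governs path following up to factors polynomial in $n$, and deduced the bound $O(2^nn^{1.5}\log n)$. Dadush, Ma, Natura and Végh [4] proved that the trust region steps of Lan, Monteiro and Tsuchiya [10] are optimal within a constant factor in the Euclidean neighborhood. We know of no earlier bound for arbitrarily deep cuts that is free of $n$, of condition numbers and of the increase of the barrier.

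To obtain one, we define the *Hellinger depth* of the cut,
$$h=\min_{y\in\tilde\Omega}\Big(\sum_{i=1}^n\big(\sqrt{s_i/s_i^0}-1\big)^2\Big)^{1/2},\qquad s=c-A^Ty .$$
Small changes of the slacks are measured here essentially as in the Dikin norm, while a slack that vanishes costs one unit of $h^2$. Let $\Lambda(k)$ be the largest straight line complexity of a linear program with $k$ inequalities. Our results are the following.

1. There is a path following algorithm that introduces any cut in
$$O\big((1+h)^{11}\,\Lambda(\lfloor h^2\rfloor+3)\big)=O\big(1.62^{h^2}\big)$$
iterations (Theorem 4.5). It need not know $h$. Each iteration uses one system decomposition, $O((1+h)^4)$ back substitutions and a one-dimensional search.
2. For $h^2\ge5$, some cuts of Hellinger depth at most $h$ require $(\Lambda(\lfloor h^2\rfloor-3)-1)/O(\log h)$ iterations (Theorem 5.1). So in the worst case a cut of depth $h$ is as hard as a linear program with $h^2+O(1)$ inequalities, up to a factor polynomial in $h$.
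3. A fixed number of iterations suffices for all cuts with $\Delta\le\Delta_0$ if and only if $\Delta_0\le1$ (Theorem 6.1).

The lower bounds concern polygonal trajectories in the Euclidean neighborhood of the central path, and say nothing about other kinds of algorithms. We have not optimized the constants or the exponent 11.

Section 2 collects facts on central points and straight line complexity. Section 3 describes the path between the two centers, and Section 4 gives the algorithm. Section 5 constructs hard cuts, and Section 6 treats the inverse problem.

Products, quotients, roots and logarithms of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For an index set $N$, the vector $v_N$ is $v$ with its components outside $N$ replaced by zero.

## 2. Central path, Newton steps and straight line complexity

The material of this section is essentially known. We include short proofs where our format differs from the usual one.

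Let $L$ be the range of $A^T$, and let $\rho\in L$ solve $A\rho=-a$. Two points $y,y'$ with slacks $s,s'$ satisfy $a^T(y-y')=\rho^T(s-s')$. The *auxiliary problem* is $\min\{a^Ty\mid y\in\Omega\}$. A primal-dual pair $(x,s)\ge0$ is *feasible* for it if $x\in\rho+L^\perp$ and $s\in c+L$. The proximities to a central point and to the analytic center of $\Omega$ are
$$\delta(x,s,\mu)=\|xs/\mu-e\|,\qquad \delta(y)=\min\{\|xs-e\|\mid Ax=0\},$$
and $\tilde\delta(y)$ is the analogue of $\delta(y)$ for $\tilde\Omega$. If $\delta(y)<1$, a Newton centering step reduces it to at most its square. We shall use [8, Corollary 3.3]: for a feasible pair with $\delta(x,s,\mu)<1$,
$$K-a^Ty=\mu\quad\Longrightarrow\quad\tilde\delta(y)\le\delta(x,s,\mu).\tag{2.1}$$

**Central points.** The central point $s(\mu)\in c+L$ is the positive vector with
$$s(\mu)^{-1}-\rho/\mu\in L^\perp ,\tag{2.2}$$
and $x(\mu)=\mu/s(\mu)$. Let $P_s$ be the orthogonal projection onto $s^{-1}L$, whose orthogonal complement is $sL^\perp$. Put $u(\mu)=P_{s(\mu)}e$. Projecting (2.2) gives
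$$P_{s(\mu)}\frac{s(\mu)}{s(\mu')}=\frac{P_{s(\mu)}(s(\mu)\rho)}{\mu'}=\frac{\mu}{\mu'}\,u(\mu),\tag{2.3}$$
and differentiating it gives
$$\frac{d\log s(\mu)}{d\log\mu}=u(\mu),\qquad \frac{d\,\rho^Ts(\mu)}{d\mu}=\|u(\mu)\|^2.\tag{2.4}$$
The decreasing function $K-a^Ty(\mu)-\mu$ has a unique root $\mu^*>0$. The point $s^*=s(\mu^*)$ corresponds to the analytic center of $\tilde\Omega$.

**Distances.** For positive vectors let $\mathrm{dist}(s,s')=\|\log s-\log s'\|$. Then $\|s/s'-e\|\le\exp(\mathrm{dist}(s,s'))-1$. Also, for $v>0$ and $0\le\eta\le1/2$,
$$\sum_i\frac{(v_i-1)^2}{v_i}\le\eta\|v-e\|\quad\Longrightarrow\quad\|\log v\|\le2\eta .\tag{2.5}$$
Indeed, the sum is at least $\|v-e\|^2/(1+\|v-e\|)$, so that $\|v-e\|\le2\eta$, and it is also at least $\|\log v\|^2$.

**Newton steps from an estimate.** Let $\bar s>0$ be any estimate of $s(\mu)$, feasible or not. There is a unique vector $d=d(\bar s,\mu)$ such that
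$$s^+=\bar s(e+d)\in c+L,\qquad x^+=\mu(e-d)/\bar s\in\rho+L^\perp,$$
because these conditions prescribe its components in $\bar sL^\perp$ and in $\bar s^{-1}L$. We call $(x^+,s^+)$ the *result* of the step. Since $x^+s^+=\mu(e-d^2)$, the result is feasible with $\delta(x^+,s^+,\mu)\le\|d\|^2$ whenever $\|d\|<1$. For feasible $\bar s$ this is the construction of [8, Lemma 3.1], and then $\|d\|$ tends to the proximity to the analytic center as $\mu\to\infty$.

**LEMMA 2.1.**

*(i) If $(x,s)$ is feasible and $\delta=\delta(x,s,\mu)\le1/2$, then $\mathrm{dist}(s,s(\mu))\le2\delta$ and $\|d(s,\mu)\|\le\delta$.*

*(ii) If $\mathrm{dist}(\bar s,s(\mu))\le1/2$, then $\|d(\bar s,\mu)\|\le2\,\mathrm{dist}(\bar s,s(\mu))$.*

*Proof.* With $v=s(\mu)/s$, the relation $(x-x(\mu))^T(s-s(\mu))=0$ reads $\sum(v_i-1)^2/v_i=(xs/\mu-e)^T(e-v)$. Hence (2.5) gives the first claim.

For any feasible pair, $d-(s/\bar s-e)\in\bar s^{-1}L$ and $d-(e-x\bar s/\mu)\in\bar sL^\perp$. Therefore
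$$\|d\|^2\le\|s/\bar s-e\|^2+\|x\bar s/\mu-e\|^2 .$$
Taking $\bar s=s$ finishes (i). Taking the central pair gives (ii), because $\sqrt2(\exp D-1)\le2D$ for $0\le D\le1/2$. □

**Straight line complexity.** The following notions are adapted from [2]. Let $Q$ be a nonempty polytope of any dimension, described by at most $k$ inequalities. Let $p$ be one of its slacks, and let $g$ be an affine function with range $[0,G]$ on $Q$. The corresponding *profile*
$$f(t)=\max\{p(y)\mid y\in Q,\ g(y)\le t\},\qquad t\ge0,$$
is concave, nondecreasing, piecewise linear, and constant for $t\ge G$.

An interval is *straight* if $f$ is at most twice its chord over that interval. Subintervals of straight intervals are straight. We define $\Lambda(k)$ as the least integer such that, for every such profile, $[0,G]$ is a union of at most $\Lambda(k)$ straight intervals.

**LEMMA 2.2.** *Suppose that a profile is at most $C\ge2$ times its chord over an interval. Then the interval splits into two parts, with $f(t)$ varying by a factor of at most $2C$ on one and $f(t)/t$ doing so on the other. Moreover, it is a union of $O(\log C)$ straight intervals.*

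*Proof.* The chord is $\alpha t+\alpha'$ with $\alpha,\alpha'\ge0$, so $\max(\alpha t,\alpha')\le f(t)\le2C\max(\alpha t,\alpha')$. Split the interval where $\alpha t=\alpha'$. Both $f(t)$ and $f(t)/t$ are monotone, and an interval on which either varies by a factor of at most 2 is straight. □

The function $\Lambda$ is nondecreasing, and
$$2^{k/2-3}\le\Lambda(k)\le2\varphi^k,\qquad\varphi=(1+\sqrt5)/2<1.62.\tag{2.6}$$
For the upper bound, note that the breakpoints of $f$ come from distinct vertices of $Q$. By McMullen's theorem [11], a polytope of dimension $l\ge1$ with at most $k$ facets has at most $\binom{k-\lceil l/2\rceil}{\lfloor l/2\rfloor}+\binom{k-\lfloor l/2\rfloor-1}{\lceil l/2\rceil-1}$ vertices. Now use $\binom ij\le\varphi^j(1+1/\varphi)^i=\varphi^{i+j}$.

The rate in the lower bound is that of [3]. To match our definition, we derive it from a variant of the recursion in [1].

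*Example 1.* Let $q\ge1$ and $\tau=2^{q+3}$. Define affine functions of $y_0,\dots,y_q$ by $w_0=1$ and $w_{j+1}=\tau^{-2^{q-j-1}}(y_j+w_j)$. Take $g=y_0$, $p=y_q$ and the $2q+2$ inequalities
$$y_0\le\tau^{2^q},\qquad y_q\ge0,\qquad y_{j+1}\le y_j,\quad y_{j+1}\le w_j\quad(0\le j<q).$$
For $|\ell|\le2^q$, the value $f(\tau^\ell)$ is attained at $y_0=\tau^\ell$, $y_{j+1}=\min(y_j,w_j)$. By induction, $\tau^{\pi_q(\ell)}\le f(\tau^\ell)\le2^q\tau^{\pi_q(\ell)}$, where
$$\pi_0=\ell,\quad\chi_0=0,\quad\pi_{j+1}=\min(\pi_j,\chi_j),\quad\chi_{j+1}=\max(\pi_j,\chi_j)-2^{q-j-1}.$$

The differences $D_j=\pi_j-\chi_j$ satisfy $D_{j+1}=2^{q-j-1}-|D_j|$. Hence $D_q$ is a zigzag with slopes $\pm1$, pieces of length 2 and $2^{q-1}$ peaks. Since $\pi_q+\chi_q-\ell$ is constant, $\pi_q$ has slope 1 before each peak $b$ and slope 0 after it.

The chord of $f$ over $[\tau^{b-1},\tau^{b+1}]$ has at $\tau^b$ a value of at most $f(\tau^{b-1})+f(\tau^{b+1})/\tau\le f(\tau^b)/4$. So none of these disjoint intervals is straight, and $\Lambda(2q+2)>2^{q-1}$.

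## 3. The auxiliary problem

We now study the central points with $\mu\ge\mu^*$, which join the old center to the new one.

**Scaling.** The vector $x^0$ that attains $\delta(y^0)$ is positive. Multiply the $i$th constraint by $x_i^0$; this affects neither depths, proximities nor the vectors $d$ and $u$. We may thus assume that
$$e\in L^\perp,\qquad\|s^0-e\|\le1/2 .$$
Let $z$ be a slack vector that attains the minimum defining $h$, and put
$$\kappa=4(1+h)^2,\qquad J=\{j\mid\sqrt{z_j}<1/\kappa\},\qquad k=|J| .$$
We have $\|\sqrt z-e\|\le2h+1$. Each $j\in J$ contributes to $h^2$ at least $(1-2/\kappa)^2>h^2/(1+h^2)$. Hence
$$1+\|\sqrt z-e\|^2\le\kappa,\qquad k\le\lfloor h^2\rfloor+1.\tag{3.1}$$

The following identity is the reason for measuring depth by square roots.

**LEMMA 3.1.** *For $\mu>0$ and $s=s(\mu)$,*
$$\Big\|\frac{s-\sqrt z}{\sqrt s}\Big\|^2=\|\sqrt z-e\|^2+\frac{\rho^T(z-s)}{\mu}.$$

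*Proof.* Since $z-s\in L$ and $e\in L^\perp$, (2.2) shows that the last term equals $\sum(1/s_i-1)(z_i-s_i)$. The $i$th term of this sum is $(s_i-\sqrt{z_i})^2/s_i-(1-\sqrt{z_i})^2$. □

**LEMMA 3.2.** *There is a number $\Gamma\ge1$, bounded by a fixed polynomial in $\kappa$, such that for $\mu^*\le\mu'\le\mu$:*

*(i) $0\le\rho^T(s(\mu)-s^*)\le\kappa\mu$.*

*(ii) $\|s(\mu)-e\|\le3\kappa$, and $s_i(\mu)\ge1/\Gamma$ for $i\notin J$.*

*(iii) For every $d\in L$, $\ \displaystyle\sum_{j\in J}\frac{s_j^*+d_j}{s_j(\mu)}\le\frac{\rho^Td}{\mu}+\Gamma(1+\|d\|)$.*

*(iv) $s_j(\mu')\le\Gamma s_j(\mu)$ for $j\in J$.*

*Proof.* Write $s=s(\mu)$. By (2.4), $\rho^T(s-s^*)\ge0$. Since $z$ satisfies the cut, $\rho^T(z-s^*)\le K-a^Ty(\mu^*)=\mu^*\le\mu$. Lemma 3.1 and (3.1) give $\rho^T(s-z)\le(\kappa-1)\mu$. Adding the last two inequalities proves (i).

It also follows that $\rho^T(z-s)\le\mu$. So $\xi=(s-\sqrt z)/\sqrt s$ has norm at most $\sqrt\kappa$, by Lemma 3.1. From $s_i=\xi_i\sqrt{s_i}+\sqrt{z_i}$ and $\sqrt{z_i}\le\kappa$ we get $\sqrt{s_i}\le2\sqrt\kappa$. Thus $\|s-\sqrt z\|\le2\kappa$ and $\|s-e\|\le3\kappa$. Moreover $\sqrt{z_i/s_i}=\sqrt{s_i}-\xi_i\le3\sqrt\kappa$, so $s_i\ge1/(9\kappa^3)$ outside $J$. This proves (ii).

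Define $v_i=1$ for $i\in J$ and $v_i=1-1/s_i$ otherwise. Then $\|v\|\le\sqrt k+27\kappa^4$ and $e_J/s=v+s^{-1}-e$. Taking the inner product with $s^*+d-s\in L$, we obtain
$$\sum_{j\in J}\frac{s_j^*+d_j}{s_j}=k+v^T(s^*+d-s)+\frac{\rho^T(s^*+d-s)}{\mu}.$$
Now (iii) follows from (i) and $\|s^*-s\|\le6\kappa$. For (iv), take $d=s(\mu')-s^*$ in (iii), use (i) and (ii), and enlarge $\Gamma$. □

*Remark on notation.* The factors below enter the iteration count only through their logarithms. We therefore write $X\lesssim Y$ if $X\le2^{C\kappa}Y$ for an absolute constant $C$, and $X\approx Y$ if $X\lesssim Y\lesssim X$.

**From the polytope to small linear programs.** Fix any $\mu^1>\mu^*$; no estimate will depend on it. Following [2], call an interval in $[\mu^*,\mu^1]$ *polarized*, with set $N\subset J$, if any two of its points satisfy
$$\frac{s_i(\mu)}{s_i(\mu')}\approx\frac{\mu}{\mu'}\quad(i\in N),\qquad \frac{s_i(\mu)}{s_i(\mu')}\approx1\quad(i\notin N).$$
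By Lemma 3.2(ii), the condition always holds outside $J$. Those constraints cannot simply be dropped, since together they keep the path bounded. The next lemma replaces all of them, piecewise, by a subspace and two inequalities.

**LEMMA 3.3.** *The interval $[\mu^*,\mu^1]$ is a union of $O(\kappa^2)$ intervals, on each of which*
$$s_j(\mu)\approx f_j\big((\kappa+2)\mu\big),\qquad j\in J,$$
*where the $f_j$ are profiles of a polytope with $k+2$ inequalities. Consequently it is a union of $O(\kappa^3\Lambda(k+2))$ polarized intervals.*

*Proof.* For $j\in J$ put $\hat s_j(\mu)=\min\{s_j(\mu')\mid\mu\le\mu'\le\mu^1\}$. This function is continuous and nondecreasing, and $s_j/\Gamma\le\hat s_j\le s_j$ by Lemma 3.2(iv). Define $T_\mu:L\to\mathbb R^{k+1}$ by
$$T_\mu d=\big(\rho^Td/\mu,\ (d_j/\hat s_j(\mu))_{j\in J}\big).$$
Then $\|T_\mu d\|$ is continuous and nonincreasing in $\mu$. The same holds for the $m$ singular values of $T_\mu$, of which only the largest $k+1$ can be nonzero.

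Consider the thresholds $2^{-l}/(12\kappa)$, $l=0,\dots,k+2$. Split $[\mu^*,\mu^1]$ into $O(\kappa^2)$ closed intervals on which no singular value crosses a threshold, and let $[\mu_1,\mu_2]$ be one of them. There are $k+2$ gaps between the thresholds. Hence for some threshold $\epsilon$, each singular value is either at least $2\epsilon$ throughout $[\mu_1,\mu_2]$ or at most $\epsilon$ throughout. Note that $1/\epsilon\lesssim1$.

Let $W\subset L$ be spanned by the right singular vectors of $T_{\mu_1}$ with singular values at most $\epsilon$, the kernel included. Let $V$ be its orthogonal complement in $L$. We claim that
$$\|T_{\mu_1}w\|\le\epsilon\|w\|\quad(w\in W),\qquad\|T_{\mu_2}d\|\ge\epsilon\|d\|\quad(d\in V).\tag{3.2}$$
The first inequality is clear. For the second, let $d\in V$ be a unit vector. Only $\dim W$ singular values of $T_{\mu_2}$ are below $2\epsilon$, so some unit vector $w+\lambda d$ with $w\in W$ has an image of norm at least $2\epsilon$. Since $\|T_{\mu_2}w\|\le\epsilon$ and $|\lambda|\le1$, the claim follows.

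Let $Q$ be the set of $d\in V$ satisfying the $k+2$ inequalities
$$p_0(d):=\rho^Td+\mu_1\ge0,\qquad p_j(d):=s_j^*+d_j\ge0\quad(j\in J),$$
$$\frac{p_0(d)}{\mu_2}+\sum_{j\in J}\frac{p_j(d)}{s_j(\mu_2)}\le\kappa+2+2k\Gamma .$$
By Lemma 3.2(iv), $0\in Q$ and $\|T_{\mu_2}d\|\lesssim1$ on $Q$. So (3.2) gives $\|d\|\lesssim1$ on $Q$, which is therefore a polytope. Put $g=p_0-\min_Qp_0$. The minimum lies in $[0,\mu_1]$, so $\rho^Td\le g(d)\le p_0(d)$. Let $f_j$ be the profile of $p_j$ with respect to $g$, and let $\mu\in[\mu_1,\mu_2]$.

If $d\in Q$ and $g(d)\le(\kappa+2)\mu$, then Lemma 3.2(iii) gives $p_j(d)\lesssim s_j(\mu)$. Hence $f_j((\kappa+2)\mu)\lesssim s_j(\mu)$.

Conversely, write $s(\mu)-s^*=d+w$ with $d\in V$ and $w\in W$. Then $\|w\|\le6\kappa$, and so $\|T_{\mu_1}w\|\le1/2$. This implies $|\rho^Tw|\le\mu_1/2$ and $|w_j|\le s_j(\mu)/2$ for $j\in J$. With Lemma 3.2(i) we obtain
$$0\le p_0(d)\le(\kappa+2)\mu,\qquad s_j(\mu)/2\le p_j(d)\le2s_j(\mu).$$
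By Lemma 3.2(iv), $d\in Q$. Hence $f_j((\kappa+2)\mu)\ge s_j(\mu)/2$, which proves the first statement.

By Lemma 2.2, $[0,\infty)$ splits into at most $2\Lambda(k+2)+1$ intervals, on each of which $f_j(t)$ or $f_j(t)/t$ varies by a factor of at most 4. The common refinement of these $k$ subdivisions splits $[\mu_1,\mu_2]$ into $O(\kappa\Lambda(k+2))$ polarized intervals. □

**From polarized intervals to straight pieces.** The idea of tracking singular values along a polarized interval comes from [2]. Lemma 3.2 lets us do this without any dependence on $n$.

**LEMMA 3.4.** *A polarized interval with set $N$ is a union of at most $k+1$ intervals $[\mu_-,\mu_+]$ such that*
$$\|u(\mu)-e_N\|\lesssim\frac{\mu_-}{\mu}+\frac{\mu}{\mu_+}\qquad\text{for }2\mu_-\le\mu\le\mu_+/2 .$$

*Proof.* Let $B=\{1,\dots,n\}\setminus N$, $s=s(\mu)$ and $P=P_s$. Let $\omega$ be the spectral norm of the block $P_{NB}$. Since $P_{NB}P_{BN}=P_{NN}-P_{NN}^2$, we have $\omega^2=\max_i\lambda_i(1-\lambda_i)$, where the $\lambda_i$ are the eigenvalues of the quadratic form $\|v_N\|^2$ on $s^{-1}L$. At most $k$ of them are nonzero.

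The numbers $t_i=(\lambda_i/(1-\lambda_i))^{1/2}\in[0,\infty]$ are the Courant–Fischer minimax values of the ratio $\|(d/s)_N\|/\|(d/s)_B\|$ over $0\ne d\in L$. By polarization, $\mu$ times this ratio is constant in $\mu$ up to $\approx$. So $t_i\approx\tau_i/\mu$ for some constants $\tau_i\in[0,\infty]$. Split the interval at those $\tau_i$ that lie in it. On a resulting piece, with $\theta=\mu_-/\mu+\mu/\mu_+$,
$$\omega\le\max_i\min(t_i,1/t_i)\lesssim\theta .$$
We also have $\|(s(\mu')/s(\mu'')-e)_B\|\lesssim1$ for all $\mu',\mu''$ in the interval. This follows from Lemma 3.2(ii) outside $J$, and from polarization for the at most $k$ remaining components.

First take $v=(\mu_-/\mu)(s/s(\mu_-)-e)$. Then $\|v_B\|\lesssim\theta$ and $\|v_N\|\lesssim1$, so $\|(Pv)_B\|\le\|v_B\|+\omega\|v_N\|\lesssim\theta$. By (2.3), $Pv=(1-\mu_-/\mu)u$. Hence $\|u_B\|\lesssim\theta$.

Next take $v=s(\mu_-)/s-s/s(\mu_+)$. Now $\|v_N\|\lesssim\theta$ and $\|v_B\|\lesssim1$, so $\|(Pv)_N\|\lesssim\theta$. Since $s(\mu_-)/s-e\in s^{-1}L$, (2.3) gives
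$$Pv=s(\mu_-)/s-e+(1-\mu/\mu_+)u .$$
Hence $\|(1-\mu/\mu_+)u_N-e_N\|\lesssim\theta$, and so $\|u_N-e_N\|\lesssim\theta$. □

## 4. The algorithm for introducing a cut

We keep the first step and the final interpolation of [8], and specify the steps in between. Since the straight pieces may be arbitrarily long, each iteration guesses which slacks are shrinking in proportion to $\mu$, as layered and trust region methods do [15, 10, 2]. It then tries a Newton step from the extrapolated slacks. Let $\gamma=\beta/40\le1/80$.

**ALGORITHM 4.1.** *Introduction of a cut with extrapolated slacks.*

*Data:* $y^0$ with $\delta(y^0)\le1/2$, and the cut $a^Ty\le K$.

*First step:* Take Newton centering steps until the proximity is at most $\gamma/2$. From this point take a step $d$ with a parameter $\mu=\mu^1$ so large that $\|d\|\le\gamma$ and the result $(x,y,s)$ satisfies $K-a^Ty<\mu$.

*Path following:* WHILE $K-a^Ty<\mu$:

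1. Compute $\bar u=P_s(s\rho)/\mu$ and $\bar N=\{i\mid\bar u_i>1/2\}$.
2. For $\theta\in(0,1]$, let $s_\theta$ be $s$ with its components in $\bar N$ multiplied by $\theta$. Let $d_\theta$ be the shorter of the steps $d(s,\theta\mu)$ and $d(s_\theta,\theta\mu)$, and let $(x^+,y^+,s^+)$ be its result.
3. Find $\theta\in(0,1)$ such that $\|d_\theta\|\le\gamma$, and either $\|d_\theta\|\ge\gamma/2$ or $K-a^Ty^+\ge\theta\mu$.
4. Replace $(x,y,s,\mu)$ by $(x^+,y^+,s^+,\theta\mu)$.

*Interpolation:* Return the point of the segment between the last two iterates at which $K-a^Ty=\mu$.

All iterates are feasible, with $\delta(x,s,\mu)\le\gamma^2$. To see that step 3 is possible, note that $\|d_\theta\|$ is continuous and $\|d_1\|\le\gamma^2$. If $\|d_\theta\|$ never reaches $\gamma/2$, then the duality gap of the result tends to zero with $\theta$. In that case $a^Ty^+$ tends to $\min_\Omega a^Ty<K$, and the other alternative holds for small $\theta$.

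**LEMMA 4.2.** *On the segment between consecutive iterates, $\delta(x,s,\mu)\le\beta$.*

*Proof.* The current iterate has $xs=\mu(e-d_0^2)$ with $\|d_0\|\le\gamma$. Let $d$ be the step taken. At the fraction $\lambda$ of the segment,
$$x_\lambda s_\lambda=(1-\lambda)xs+\lambda x^+s^+-\lambda(1-\lambda)(x^+-x)(s^+-s),\qquad\mu_\lambda\ge(1-\lambda)\mu .$$
So the proximity there is at most $\gamma^2+\|(x^+-x)(s^+-s)/\mu\|$. The $i$th component of the last vector is $(d_{0i}^2-d_i)(\theta(1+d_i)-1)$ if the slack was multiplied by $\theta$, and $d_i(\theta(1-d_i)-1+d_{0i}^2)$ otherwise. Both have absolute value at most $|d_i|+d_{0i}^2$. The proximity is thus at most $\gamma+2\gamma^2\le\beta$. □

**LEMMA 4.3.** *In every iteration but the last, for both $M=\emptyset$ and $M=\bar N$,*
$$\Big\|\int_{\theta\mu}^{\mu}(u(\nu)-e_M)\,\frac{d\nu}{\nu}\Big\|\ge\frac\gamma5 .$$

*Proof.* Let $\bar s$ be $s$ or $s_\theta$, respectively. Both steps have norm at least $\gamma/2$, so $\mathrm{dist}(\bar s,s(\theta\mu))\ge\gamma/4$ by Lemma 2.1(ii). By (2.4), the integral equals $\log(\bar s/s(\theta\mu))-\log(s/s(\mu))$. The last term has norm at most $2\gamma^2\le\gamma/20$. □

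**LEMMA 4.4.** *At most one iteration starts with $\mu<\mu^*$, and for it $\mathrm{dist}(s(\mu),s^*)\le6\gamma^2$.*

*Proof.* At the start of such an iteration $a^Ty>K-\mu>a^Ty(\mu^*)$. By (2.2),
$$\big(s(\mu)^{-1}-(s^*)^{-1}\big)^T(s-s^*)=(1/\mu-1/\mu^*)\,\rho^T(s-s^*)>0 .$$
With $v=s(\mu)/s^*$ and $w=s/s(\mu)-e$, the left side is $w^T(e-v)-\sum(v_i-1)^2/v_i$. Lemma 2.1(i) gives $\|w\|\le3\gamma^2$, and then (2.5) gives $\mathrm{dist}(s(\mu),s^*)\le6\gamma^2$.

If two consecutive iterations started below $\mu^*$, their central points would be within $12\gamma^2<\gamma/5$ of each other. This contradicts Lemma 4.3 with $M=\emptyset$. □

We can now prove the main result.

**THEOREM 4.5.** *Assume that $\delta(y^0)\le1/2$, that $\tilde\Omega$ has a strictly feasible point, and that the cut has Hellinger depth $h$. Then Algorithm 4.1 returns $y\in\tilde\Omega$ with $\tilde\delta(y)\le\beta$ after*
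$$O\big((1+h)^{11}\Lambda(\lfloor h^2\rfloor+3)\big)=O\big(1.62^{h^2}\big)$$
*iterations, with constants that depend only on $\beta\in(0,1/2]$.*

*Proof.* The quality of the output follows from Lemma 4.2 and (2.1). The first step uses $O(1)$ Newton steps. By Lemma 4.4, it suffices to count the iterations that start in $[\mu^*,\mu^1]$.

Lemmas 3.3 and 3.4 cover this range by $O(\kappa^4\Lambda(k+2))$ intervals $[\mu_-,\mu_+]$. Consider one of them, with its set $N$. Let $\Theta=2^{O(\kappa)}\ge1$ be the factor hidden in Lemma 3.4, and put $R=16\Theta/\gamma$.

*The middle part.* On the possibly empty interval $I=[R\mu_-,\mu_+/R]$ we have
$$\|u(\mu)-e_N\|\le\gamma/8,\qquad\int_I\|u(\mu)-e_N\|\,\frac{d\mu}{\mu}\le\gamma/8 .\tag{4.1}$$
Suppose that an iteration starts at $\mu\in I$, and put $u=u(\mu)$ and $v=s(\mu)/s$. By (2.3), $\bar u-uv\in s^{-1}L$ and $\bar u-u/v\in sL^\perp$. These vectors are orthogonal, so $\|\bar u-uv\|\le\|u(v-v^{-1})\|$. Both $v$ and $v^{-1}$ are within $3\gamma^2$ of $e$, and $|u_i|\le2$. Therefore $\|\bar u-u\|\le18\gamma^2$, which implies $\bar N=N$.

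By Lemma 4.3 and (4.1), this iteration is the last one or ends below $I$. So at most one iteration starts in $I$.

*The ends.* The rest of $[\mu_-,\mu_+]$ is covered by $O(\log R)=O(\kappa)$ subintervals $[\mu',\mu'']$ with $\mu''\le2\mu'$. By (2.4) and Lemma 3.2(i),
$$\int_{\mu'}^{\mu''}\|u\|^2\,\frac{d\mu}{\mu}\le\frac{\rho^T(s(\mu'')-s(\mu'))}{\mu'}\le2\kappa .$$
The Cauchy–Schwarz inequality bounds the corresponding integral of $\|u\|$ by $\sqrt{2\kappa}$. By Lemma 4.3, at most $1+5\sqrt{2\kappa}/\gamma$ iterations start in $[\mu',\mu'']$.

The total is $O(\kappa^{11/2}\Lambda(k+2))$, and (3.1) and (2.6) complete the proof. □

*Remarks.* An iteration needs only one decomposition of an $m\times m$ Newton matrix, because the matrices for $s_\theta$ and $s$ differ by a term of rank at most $|\bar N|$. After $|\bar N|+O(1)$ back substitutions, the Sherman–Morrison–Woodbury formula gives both steps as rational functions of $\theta$. The set $\bar N$ is small. In our scaling $P_ss=0$, so $\bar u=P_s(xs/\mu-s)$. Lemmas 2.1, 3.2(ii) and 4.4 then give $\|\bar u\|\le\gamma^2+\|s-e\|=O(\kappa)$, and thus $|\bar N|\le4\|\bar u\|^2=O(\kappa^2)$.

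The bound of the theorem also holds for the curvature integral $\int_{\mu^*}^\infty\|u(e-u)\|^{1/2}\,d\mu/\mu$ of Sonnevend, Stoer and Zhao [14]. Its integrand is at most $1+\|u\|$ on the ends and at most $(2\|u-e_N\|)^{1/2}$ on the middle parts. By Lemma 3.4 each middle part contributes $O(1)$, and $\mu^1$ is arbitrary.

## 5. Hard cuts

A *trajectory* for a cut is a polygonal curve of feasible triples $(x,s,\mu)$ with $\delta(x,s,\mu)\le1/2$, whose first point has $s\ge s^0/4$ and whose last point satisfies the cut. When started at the analytic center with $\beta\le1/2$, both Algorithm 4.1 and the general scheme of [8] produce trajectories.

The construction below places the analytic center by repeating constraints, a device used in [5].

**THEOREM 5.1.** *There is an absolute constant $C$ with the following property. For every integer $k\ge2$ and every $\eta>0$ there are a polytope with exact analytic center $y^0$ and a cut, leaving a strictly feasible point, such that*
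$$\Delta\le1+\eta,\qquad h^2\le k+3,$$
*and every trajectory has at least $(\Lambda(k)-1)/(C\log k)$ segments.*

*Proof.* We may assume $\Lambda(k)\ge2$. Take $Q=\{y\mid B^Ty\le b\}$ with $k$ inequalities, and $p,g$ whose profile $f$ needs $\Lambda(k)$ straight intervals. Then $G>0$ and $f(G)>0$. After a translation, $0\in Q$ and $g(0)=0$.

*The polytope.* Let $Q'$ be the set of pairs $(y,w)$ with
$$B^Ty\le b+we,\qquad w\ge0,\qquad w\le\bar w,$$
where the last inequality is written $(k+1)^2$ times. It has $n'=(k+1)(k+2)$ constraints. The slack $p$ of $Q$ becomes the slack $p'=p(y)+w$ of $Q'$.

Hoffman's theorem [9] bounds the distance from a point to $Q$ by a constant times its largest constraint violation. So there is $C_0$, independent of $\bar w$, such that each $(y,w)\in Q'$ has a point $y'\in Q$ with $|g(y')-g(y)|\le C_0w$ and $|p(y')-p(y)|\le C_0w$. Put $M=(C_0+1)G/f(G)$, and define the cost
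$$t=g(y)+(C_0+M)w\ \ge\ g(y')+Mw .$$
Concavity gives $f(t)\ge tf(G)/G$ on $[0,G]$. Hence on $Q'$,
$$t\ge Mw,\qquad\text{and}\qquad p'\le f(t)+(C_0+1)t/M\le2f(t)\quad\text{if }t\le G.\tag{5.1}$$

Let $\sigma$ be the slack at the analytic center of $Q'$. Every feasible slack $s$ satisfies $\sum s_i/\sigma_i=n'$. Applying this to the point $(0,\bar w)$ gives $\sigma_i\ge\bar w/n'$ for the first $k+1$ constraints. Choose $\bar w$ so large that $\bar w/n'\ge\max_ib_i$ and $M\bar w/(4n')\ge G$.

Finally, let $\Omega=Q'\times[0,1]$, where the interval is described by $v\ge0$ and $l$ copies of $v\le1$. The cut is
$$v+\epsilon t\le K,$$
with $\epsilon>0$, and with $K>0$ so small that $K/\epsilon<G$ and $f$ is affine on $[0,K/\epsilon]$. The origin satisfies the cut strictly, and therefore so do the nearby interior points of $\Omega$.

*The depths.* The center of $\Omega$ has $v^0=1/(l+1)$, and its value $t^0$ of $t$ does not depend on $\epsilon$. The matrix $H$ is block diagonal, with last entry $(1+1/l)/(v^0)^2$. Thus $r\ge v^0(1+1/l)^{-1/2}$, and
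$$\Delta\le(1+\epsilon t^0/v^0)\sqrt{1+1/l}.$$
This is at most $1+\eta$ if we take $l$ large and then $\epsilon$ small.

To bound $h$, use the slacks at the origin. The first $k+1$ slacks of $Q'$ and the slack $v$ do not exceed their central values, so each contributes at most 1 to $h^2$. The repeated slacks of $Q'$ are multiplied by a common factor, which lies in $[1,1+1/(k+1)]$ because $\sum s_i/\sigma_i=n'$. Together they contribute at most $1/4$. The $l$ copies of $v\le1$ have the factor $1+1/l$ and also contribute at most $1/4$. Hence $h^2\le k+3$.

*The trajectories.* Take a point of a trajectory with $t\le G$, and let $x,s$ be its components belonging to $Q'$. Let $\hat s$ be the slack in $Q'$ of $(\hat y,0)$, where $\hat y\in Q$ attains $f(t)$. This point has cost at most $t$, and the primal equations split over the two factors of $\Omega$. So $x^T\hat s\le x^Ts\le3n'\mu/2$. Since $x_is_i\ge\mu/2$, we get $\hat s\le3n's$. Together with (5.1),
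$$f(t)/(3n')\le p'\le2f(t).\tag{5.2}$$

The trajectory starts with $t\ge M\bar w/(4n')\ge G$ and ends with $t\le K/\epsilon$. Hence the segments on which $t$ is not constant sweep out all of $[K/\epsilon,G]$. On each of them $p'$ is an affine function of $t$. By (5.2), $f$ is at most $6n'$ times its chord over the part of $[0,G]$ swept by that segment. By Lemma 2.2, this part is a union of $O(\log k)$ straight intervals. The interval $[0,K/\epsilon]$ is straight, so a trajectory with $T$ segments gives $\Lambda(k)\le1+O(T\log k)$. □

Taking $k=\lfloor h^2\rfloor-3$ gives the second result stated in the Introduction. By (2.6) and Theorem 4.5, for all large $h$ the worst case number of iterations for cuts of Hellinger depth at most $h$ lies between $1.41^{h^2}$ and $1.62^{h^2}$. We do not determine the exact base. The two theorems show that finding it is the same problem as finding the growth rate of $\Lambda$.

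## 6. Shallow cuts: the inverse problem

We return to the depth $\Delta$, and ask how deep a cut may be if a fixed number of iterations must suffice.

**THEOREM 6.1.** *Fix $\beta\in(0,1/2]$, and consider instances with $\delta(y^0)\le1/2$ in which $\tilde\Omega$ has a strictly feasible point.*

*(i) Algorithm 4.1 introduces every cut with $\Delta\le1$ in a number of iterations bounded in terms of $\beta$ alone.*

*(ii) For every $\Delta_0>1$, there are cuts with $\Delta\le\Delta_0$ for which the least number of segments of a trajectory is arbitrarily large.*

*Proof.* If $\Delta\le1$, the point $y=y^0-H^{-1}a/r$ has $a^Ty=a^Ty^0-r\le K$. Its slack satisfies $\|s/s^0-e\|=1$, so $s\ge0$ and $y\in\tilde\Omega$. Since $|\sqrt t-1|\le|t-1|$, we have $h\le1$, and Theorem 4.5 gives (i). Part (ii) follows from Theorem 5.1 and (2.6) by letting $k$ grow. □

The number in (i) is not small, and the theorem does not improve the value $0.52$ of [8] for a single Newton step. The last example shows that (i) cannot be obtained by charging steps to the barrier function.

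*Example 2.* Let $\Omega$ be the interval given by $v\ge0$ and $l$ copies of $v\le1$. The cut $v\le K$ with $\Delta=1$ has
$$K=v^0\big(1-(1+1/l)^{-1/2}\big)\le v^0/(2l).$$
Everywhere in $\tilde\Omega$, the barrier $-\sum\log s_i$ of $\Omega$ exceeds its minimum by at least $\log(2l)-1$. This is unbounded, although $h\le1$.
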